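# Reverse Engineering Linear Classifiers with Discrete Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership queries reveal the weights of a linear classifier to any precision when its features are continuous. We ask how much precision survives when each of the $n$ features has only $k$ bits. For classifiers whose parameters have been slightly perturbed at random, the answer is governed by the number balancing problem. With Boolean features, a polynomial-time adversary recovers $\Omega(\log^2 n)$ bits of every weight. For $\log n\le k\le n^{1/25}$, it recovers $\Omega(k^2\log n/\log\log n)$ bits, which is optimal under a lattice hardness assumption. Under the same assumption, no efficient adversary can build an exact copy of the classifier. Nevertheless, polynomially many queries suffice to evade a perturbed Boolean classifier optimally under any cost function.

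## 1 Introduction

> "In respect of military method, we have, firstly, Measurement; secondly, Estimation of quantity; thirdly, Calculation; fourthly, Balancing of chances; fifthly, Victory."
>
> – Sun Tzu, The Art of War [16]

An adversary who probes a classifier must submit instances that the classifier accepts. A word is present in an email or absent from it, and a pixel takes one of finitely many values. The adversary therefore cannot slide an instance onto the decision boundary, where a label would be most informative.

Lowd and Meek [9] studied the two extremes. With continuous features, their line searches recover the weights of a linear classifier to any precision. With Boolean features, they showed that it is NP-complete to decide whether a given feature can ever change the label. They then bypassed the weights, and found an evading instance within twice the optimal cost when all changes cost the same.

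Later work has extended both sides. Nelson et al. [14] evade convex-inducing classifiers without learning them. Cryptanalytic attacks extract neural networks from labels by locating the boundary with high-precision inputs [4], and attacks on quantized networks have been demonstrated experimentally [5]. Abasi et al. [1] learn Boolean linear classifiers with weights in $\{0,\dots,t\}$ in time $n^{O(t)}$, which is polynomial only for weights with a constant number of bits.

We ask a question that appears not to have been posed: *how many bits of each weight can an efficient adversary obtain through $k$-bit features?* A line search suggests that the answer is about $k$. We show that it grows quadratically. For arbitrary bounded weights subject to a small Gaussian perturbation, our results are as follows.

| Features | Resources | Bits attained | Limit, under Assumption 5.4 |
|---|---|---|---|
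| Boolean | polynomial time | $\Omega(\log^2 n)$ | $O(\log^3 n/\log\log n)$ |
| $\log n\le k\le n^{1/25}$ | polynomial time | $\Omega(k^2\log n/\log\log n)$ | $O(k^2\log n/\log\log n)$ |
| either | polynomially many queries, unlimited time | $\Omega(n^{1/10})$ | |

These bounds come from reductions in both directions between reverse engineering and *number balancing*, the problem of finding a small integer combination of given numbers that nearly vanishes [7, 8]. The balancing algorithms we use are classical. Vafa and Vaikuntanathan [17] established the average-case lattice hardness of number balancing. Our main contribution is an attack that turns any balancing algorithm into a way of measuring weights, although the numbers to be balanced are themselves unknown.

## 2 Problem Definition

Let $1\le k\le n^{1/25}$ and $B=2^k-1$. An *instance* is a vector $x\in\{0,1/B,\dots,1\}^n$, so $k=1$ gives Boolean features. A linear classifier labels $x$ *positive* if $w\cdot x>T$ and *negative* otherwise. As in [9], $\mathsf{gap}(x)=|w\cdot x-T|$, and a *membership query* returns the label of an instance.

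We adopt the viewpoint of smoothed analysis [15]. A *smoothed classifier* has independent parameters
$$w_i\sim\mathcal N(\mu_i,\sigma^2),\qquad T\sim\mathcal N(T_0,\sigma^2),$$
where $\mu\in[-1,1]^n$ is arbitrary and $n^{-1/25}\le\sigma\le1$. The only restriction on $T_0$ is that, with probability $1-o(1)$, each class contains an instance of gap at least $\sqrt n$. The *standard Gaussian classifier* has $\mu=0$, $T_0=0$ and $\sigma=1$.

The adversary receives a positive instance $x^+$ and a negative instance $x^-$, both of gap at least $\sqrt n$. Our attacks accept any such pair and do not know $\mu$, $T_0$ or $\sigma$. Our hardness results allow the adversary to know these parameters, and take $x^+$ and $x^-$ to be the instances of highest and lowest score.

Labels are unaffected by positive scaling, so we set
$$u=w/|w_1|,\qquad \theta=T/|w_1|.$$
An adversary *extracts $b$ bits* if it outputs $\theta$ and every $u_i$ to within $2^{-b}$.

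Some lower bound on $\sigma$ is necessary. If every $\mu_i=1$, $T_0$ is half an odd integer, $k=1$ and $\sigma=n^{-2}$, then with high probability the perturbation changes no label and cannot be measured.

Logarithms are binary, $\|\cdot\|$ is the Euclidean norm, and $n$ is sufficiently large. We have not optimized any exponents. Algorithms handle real numbers to polynomially many bits, and we suppress the rounding. In particular, a union bound shows that every instance has gap at least $2^{-n(k+1)}$ with probability $1-o(1)$, so sufficiently fine rounding changes no label.

## 3 Number Balancing

An *$(m,b)$-balancer* takes a nonzero $g\in\mathbb R^m$ and seeks a nonzero $y\in\mathbb Z^m$ with
$$\|y\|_\infty\le B,\qquad |g\cdot y|\le2^{-b}\|g\|\,\|y\|.$$
A *worst-case* balancer always succeeds. An *average-case* balancer succeeds with probability at least $1/4$ on a standard Gaussian vector. We may assume that it does so for centered spherical Gaussians of any variance, since it can first rescale its input to the length of an independent standard Gaussian vector.

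The following lemma collects known methods.

**Lemma 3.1.** *There are worst-case balancers with $m,b\le n^{1/10}$ and*

1. *$b=\Omega(\log^2n+k^2\log n/\log\log n)$, running in time polynomial in $n$;*
2. *$b=\Omega(n^{1/10})$, with no bound on the time.*

*Proof.* For the term $\log^2 n$ we use Karmarkar–Karp differencing [8], with $m=\lfloor n^{1/10}\rfloor$. Start from the numbers $|g_i|$. Divide their range into $\lceil\sqrt m\rceil$ equal intervals and pair numbers within each interval. Discard the leftovers and replace each pair by its absolute difference. After $j$ stages, at least $m/2^j-\lceil\sqrt m\rceil$ numbers remain. Each is a signed sum of distinct inputs and is at most $m^{-j/2}\|g\|$. Take $j=\lfloor(\log m)/3\rfloor$.

For the other term, let $r=\lceil\log n\rceil$. We may assume $k\ge3\log(2r)$, since otherwise $\log^2n$ dominates. In a lattice of rank $m$ divisible by $r$, slide reduction finds a nonzero vector of length at most $(2r)^{m/r}\det^{1/m}$. It uses polynomially many shortest-vector computations in rank $r$ [6], each taking $2^{O(r)}$ times polynomial time [13]. Set
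$$m=r\left\lfloor \frac{k}{3\log(2r)}\right\rfloor,\qquad M=2^{\lfloor mk/3\rfloor}.$$
The lattice of vectors $(y,\,Mg\cdot y/\|g\|)$ with $y\in\mathbb Z^m$ has determinant $\sqrt{1+M^2}$. We obtain a vector of length at most $2^{2k/3+1}\le B$, which gives $b=\log M-k$.

For part 2, take $m=\lfloor n^{1/10}\rfloor$. Two of the $2^m$ subset sums differ by at most $\sqrt m\|g\|/(2^m-1)$, and exhaustive search finds them. □

## 4 Attacks on Linear Classifiers

Our approach is to assemble a nearly continuous feature from discrete ones. If $u\cdot y$ is tiny, then changing several features together according to $y$ makes a tiny change in the score. A collection of such changes lets us approach the boundary and measure the weights more accurately. Better measurements let the balancer find still smaller changes, and we repeat.

With probability $1-o(1)$, all $|w_i|\le\log n$ and $|w_1|\ge n^{-1/2}$. In Sections 4.1 and 4.2 we condition on such a value of $w_1$ and write
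$$U=\frac{\log n}{|w_1|}\in[1,n],\qquad s=\frac{\sigma}{|w_1|}\in[1/n,\sqrt n].$$
The weights $u_2,\dots,u_n$ are then independent Gaussians with standard deviation $s$.

Fix an $(m,b)$-balancer with $m,b\le n^{1/10}$. Let $J$ be the number of integers $j\ge1$ with $n^{-10j}\ge n^22^{-b}$. Put $N=\lceil n^{1/10}\rceil$, $P=\lceil n^{1/5}\rceil$ and $D=440$. Define
$$\rho_0=s\sqrt N,\qquad \rho_j=n^{-10j}\ \ (j\ge1),\qquad \eta_j=n^{-10j-20},\qquad\delta_j=n^2\eta_j .$$
Since $\sigma\sqrt N\ge n^{1/100}$, we have $6U\le\rho_0\le n$. The attack does not need to know $U$, $s$ or $\rho_0$.

We reserve four disjoint *groups* of features, none containing feature 1. Each group has $P$ disjoint *blocks* for each *level* $0,\dots,J$. Blocks have size $N$ at level 0 and size $m$ at later levels. In total, $O(n^{2/5})$ features are reserved.

A *move* is a vector $z\in[-1,1]^n$ whose entries are multiples of $1/B$. Its *rest position* gives each feature $i$ in its support the value $\max(-z_i,0)$. If an instance $x$ is in this position, then $x+z$ is also an instance.

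The attack assigns to each block one move supported on that block, called its *switch*. The level-$j$ *vernier* $V_j$ of a group consists of all sums of at most $D$ distinct level-$j$ switches of the group. It has polynomial size. It is *good* if every $t\in[-\rho_j,\rho_j]$ is within $\eta_j$ of $u\cdot z$ for some $z\in V_j$.

### 4.1 Measuring with Verniers

The attack runs in rounds $j=0,\dots,J$. In this subsection we fix a round and write $\eta=\eta_j$. We assume that all $|u_i|\le U$ and that the verniers of levels $0,\dots,j$ are good. If $j\ge1$, we also assume that the previous round supplied estimates with
$$\|v-u\|_\infty\le\delta_{j-1},\qquad|\hat\theta-\theta|\le2n\delta_{j-1}.\tag{1}$$

We begin with three subroutines.

**List.** This subroutine takes a group and a target $t$ with $|t|\le5U$. The target has the form $u\cdot z$ or $\theta-u\cdot x$ for a known move $z$ or instance $x$. It returns polynomially many moves in the group, with the following guarantee:
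$$\text{whenever }|t'-t|\le2\eta,\text{ some listed }p\text{ satisfies }|u\cdot p-t'|\le\eta.\tag{2}$$

In round 0, it returns $V_0$. In later rounds, (1) gives an estimate $\hat t$ with $|\hat t-t|\le3n\delta_{j-1}$. For $l=0,\dots,j-1$ in turn, choose $z_l\in V_l$ to minimize the residual $|\hat t-v\cdot(z_0+\dots+z_l)|$. Return $z_0+\dots+z_{j-1}+V_j$.

To verify (2), note that the initial residual is at most $6U\le\rho_0$. If the residual before step $l$ is at most $\rho_l$, then afterwards it is at most $\eta_l+n\delta_{j-1}\le\rho_{l+1}/4$. Hence
$$|t'-u\cdot(z_0+\dots+z_{j-1})|\le2\eta+4n\delta_{j-1}+\rho_j/4\le\rho_j,$$
and (2) follows because $V_j$ is good.

**Compare.** This subroutine seeks a sign witness, in the sense of [9], for an entire move $z$. It requires that $z$ have $O(n^{2/5})$ nonzero entries and vanish on some group $G$.

Hold $z$ and all existing switches of $G$ in their rest positions. Change the other features one at a time from their values in $x^-$ to their values in $x^+$, querying each instance. The held features alter the normalized score by $O(Un^{2/5})$, whereas $x^-$ and $x^+$ have normalized gap at least $U\sqrt n/\log n$. The label therefore changes along this path, giving an instance $x$ with $|\theta-u\cdot x|\le U$.

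For every $p$ in the list for group $G$ and target $t=\theta-u\cdot x$, query $x+p$ and $x+p+z$. If some pair has different labels, return the sign of $u\cdot z$ that it proves. Otherwise return 0.

A nonzero answer is always correct. Applying (2) to $t'=t-\eta$ and $t'=t+2\eta$ shows that $u\cdot(x+p)-\theta$ takes a value in $[-2\eta,0]$ and a value in $[\eta,3\eta]$. Thus the answer is nonzero whenever $|u\cdot z|>3\eta$.

**Copy.** This subroutine reproduces the effect of a move on different features. It takes a move $z$ that has $O(n^{2/5})$ nonzero entries, vanishes on two groups, and satisfies $|u\cdot z|\le5U$.

Form the list for target $u\cdot z$ in one of these two groups, leaving the other available for comparisons. Let $A$ contain the listed moves $p$ with $\mathrm{Compare}(p-z)\ge0$. Return any $p\in A$ such that $\mathrm{Compare}(p-p')\le0$ for all $p'\in A$.

By (2), $A$ contains some $p^*$ with $0\le u\cdot(p^*-z)\le2\eta$. A member of $A$ minimizing $u\cdot p$ qualifies as an output, so an output exists. Every possible output satisfies $u\cdot z-3\eta\le u\cdot p\le u\cdot p^*+3\eta$. Therefore
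$$|u\cdot\mathrm{Copy}(z)-u\cdot z|\le5\eta.\tag{3}$$

Copying lets us double the effect of a move even though no feature can be used twice. Algorithm 1 alternates doubling with subtraction of a reference weight, as a cyclic analog-to-digital converter does. Here $e_i$ is the $i$th unit vector and $i\ge2$.

**Algorithm 1** Measure($i$)

```
f ← Compare(e_1)·e_1;  z ← e_i;  H ← ⌈log(1/η)⌉
for h = 0, …, H−1 do
  d_h ← 0
  repeat n times
    β ← Compare(z)
    z ← Copy(z − βf);  d_h ← d_h + β
  end repeat
  z ← z + Copy(z)
end for
return Σ_h d_h 2^(−h)
```

**Lemma 4.1.** *Under the assumptions of this subsection, Measure($i$) returns $u_i$ to within $\delta_j$.*

*Proof.* We have $u\cdot f=1$. The move $z$ always vanishes on feature 1, meets at most two groups, and is supported on the reserved features together with $i$. Thus the support requirements of every call are met.

By (3), one inner iteration replaces $|u\cdot z|$ by at most $\max(1,|u\cdot z|-1)+5\eta$. Starting from at most $\max(U,3)\le n$, the inner loop therefore ends with $|u\cdot z|\le1+5n\eta$. After doubling, this quantity is at most 3. By induction, every target passed to Copy has magnitude at most $5U$.

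Let $t_h$ be the value of $u\cdot z$ after $h$ outer iterations. Then $t_0=u_i$ and
$$|t_{h+1}-2(t_h-d_h)|\le10n\eta+5\eta\le11n\eta.$$
Dividing by $2^{h+1}$ and summing gives
$$\Big|u_i-\sum_{h<H}d_h2^{-h}\Big|\le3\cdot2^{-H}+11n\eta\le\delta_j.\qquad\square$$

Once $v$ has been updated, let $\hat\theta$ be the largest value of $v\cdot x$ among the negative instances queried in this round. All of them satisfy $u\cdot x\le\theta$, and Compare has queried one with $u\cdot x\ge\theta-2\eta$. Hence $|\hat\theta-\theta|\le2n\delta_j$, which establishes (1) for the next round.

### 4.2 Building Verniers

Algorithm 2 is the complete attack. We write $v_S$ for the restriction of $v$ to a block $S$.

**Algorithm 2** FindDiscreteWeights($x^+,x^-$)

```
for j = 0, …, J do
  for each block S of level j do
    if j = 0 then
      switch(S) ← difference of two independent uniform vectors in {0,1}^S
    else
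      draw a standard Gaussian vector ξ
      y ← Balance(v_S + ρ_j ξ)
      switch(S) ← y·⌊B/‖y‖∞⌋/B, or 0 if the balancer failed
    end if
  end for
  v'_1 ← Compare(e_1);  v'_i ← Measure(i) for every i ≥ 2
  v ← v'
  θ̂ ← max of v·x over negative instances x queried in this round
end for
return (v, θ̂)
```

The added noise serves two purposes. Our estimates depend on the weights in a complicated way, and noise much larger than the estimation error hides this dependence, a device known in cryptography as noise flooding. The noise also leaves the true effect of each switch random at scale $\rho_j$, whatever rule the balancer follows.

We first show that random switches make a good vernier. The lemma is a simple relative of Lueker's theorem on random subset sums [10].

**Lemma 4.2.** *Fix $c>0$. Let $a_1,\dots,a_P$ be independent random variables with $\Pr(a_i\in E)\ge cn^{-1/10}|E|/\rho$ for every measurable $E\subseteq[-\rho,\rho]$. With probability $1-\exp(-\Omega(n^{1/20}))$, every point of $[-\rho,\rho]$ is within $\rho n^{-21}$ of a sum of $D$ distinct $a_i$.*

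*Proof.* Scale so that $\rho=1$. Each distribution is a mixture that gives weight $2cn^{-1/10}$ to the uniform distribution on $[-1,1]$. By a Chernoff bound, $\Omega(n^{1/10})$ of the variables come from this component, except with probability $\exp(-\Omega(n^{1/10}))$. Condition on which variables these are.

Set $\epsilon=n^{-21}/2$ and $Q=\lceil n^{1/20}\rceil$, so that $\epsilon Q^D\ge1$. Fix $t\in[-1,1]$ and take $D$ disjoint sets of $Q$ uniform variables. Let $X$ count the ways to choose one variable from each set with sum within $\epsilon$ of $t$.

The density of a sum of $D$ uniform variables is bounded below on $[-2,2]$, so $\mathbb EX\ge c'\epsilon Q^D$ for a constant $c'>0$. Given two distinct choices, the second contains a variable absent from the first. Conditional on all the other variables, it succeeds with probability at most $\epsilon$. Thus $\mathbb EX^2\le(1+\epsilon Q^D)\,\mathbb EX$, and
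$$\Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{c'}2.$$
There are enough variables for $\Omega(n^{1/20})$ independent repetitions. A union bound over an $\epsilon$-net of targets completes the proof. □

**Theorem 4.3.** *Let $m,b\le n^{1/10}$. Given a worst-case $(m,b)$-balancer, Algorithm 2 extracts $b$ bits from any smoothed classifier with probability $1-o(1)$. It makes at most $n$ calls to the balancer, and its queries and remaining computation are polynomial in $n$. If $\mu=0$, an average-case balancer suffices.*

*Proof.* Consider an *ideal run*, in which the balancer receives $u_S+\rho_j\xi$ in place of $v_S+\rho_j\xi$. In this run, the effects $u\cdot y$ of the switches $y$ are independent, because they depend on disjoint weights and independent coins. We check the hypothesis of Lemma 4.2 at each level.

*Level 0.* For $x\in\{0,1\}^S$, the sum $\mu_S\cdot x$ lies in a fixed interval of length $N$. Divide this into $N$ unit intervals. Two independent sums fall in the same one with probability at least $1/N$. The switch $y$ also has $\|y\|^2\ge N/4$, except with probability $e^{-N/8}$. So with probability at least $1/(2N)$, both $|\mu\cdot y|\le1$ and $\|y\|^2\ge N/4$.

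Given such a $y$, the variable $u\cdot y$ is Gaussian. Its mean has magnitude at most $U\le\rho_0$, and its standard deviation lies in $[\rho_0/2,\rho_0]$. Its density on $[-\rho_0,\rho_0]$ is therefore $\Omega(1/\rho_0)$, as required.

*Level $j\ge1$.* Write $\rho=\rho_j$, $g=u_S+\rho\xi$, $\nu=\mu_S/|w_1|$ and $\lambda=\rho^2/(s^2+\rho^2)$. Conditional on $g$ and the balancer's coins,
$$u_S\sim\mathcal N\big(g-\lambda(g-\nu),\ \lambda s^2I\big),\qquad \rho^2/2\le\lambda s^2\le\rho^2.$$
With probability at least $1/5$, the balancer succeeds and $\|g-\nu\|\le ns$. This also holds for an average-case balancer when $\mu=0$, since $g$ is then a centered spherical Gaussian.

On this event $\|g\|\le n^2$, so the definition of $J$ gives $|g\cdot y|\le\rho\|y\|$ for the switch $y$. Also, $\lambda\|g-\nu\|\le\rho^2n/s\le\rho$. The conditional law of $u\cdot y$ is thus Gaussian, with mean at most $2\rho\|y\|$ in magnitude and standard deviation in $[\rho\|y\|/\sqrt2,\ \rho\|y\|]$. The rescaling of the switch ensures $1/2\le\|y\|\le\sqrt m$. Hence the density on $[-\rho,\rho]$ is at least $e^{-16}/(\rho\sqrt{2\pi m})$, which again suffices.

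By Lemma 4.2, all verniers in the ideal run are good with probability $1-o(1)$. Section 4.1 then shows, by induction, that all its estimates are accurate.

*The real run.* Fix the classifier and the two given instances. Suppose that the real and ideal runs agree before round $j\ge1$ and that (1) holds. Their balancer inputs for this round, taken together, are Gaussian vectors with covariance $\rho_j^2I$. The means differ by at most $\sqrt n\,\delta_{j-1}$, so the total variation distance is at most $\sqrt n\,\delta_{j-1}/\rho_j\le n^{-7}$. Coupling the runs round by round adds at most $Jn^{-7}=o(1)$ to the failure probability.

Finally, $n^{-10(J+1)}<n^22^{-b}$, so the final error is at most $2n\delta_J=2n^{-10J-17}\le2^{-b}$. There are $4JP\le n$ calls to the balancer, and every list and loop has polynomial size. □

Combining the theorem with Lemma 3.1 gives our attacks.

**Theorem 4.4.** *With probability $1-o(1)$, a polynomial-time adversary extracts*
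$$\Omega\!\left(\log^2n+\frac{k^2\log n}{\log\log n}\right)$$
*bits from any smoothed classifier. With unlimited time and polynomially many queries, it extracts $\Omega(n^{1/10})$ bits.*

### 4.3 Optimal Evasion

Round 0 uses no balancer, yet it already solves the evasion problem of [9] for smoothed Boolean classifiers. The reason is that instances cheaper than the optimum are unlikely to lie close to the boundary. The proof of this fact is the loser-gap argument of Beier and Vöcking [2].

**Theorem 4.5.** *Let $k=1$, and fix any cost function before the perturbation is drawn. Using polynomially many queries, an adversary finds a negative instance of exactly minimum cost with probability $1-o(1)$.*

*Proof.* Order the instances by cost, with a fixed rule for ties, and let $x^\circ$ be the first negative one. With probability $1-o(1)$, round 0 estimates every $u\cdot x-\theta$ to within $\epsilon=3n^{-17}$. Output the first $x$ with $v\cdot x-\hat\theta\le\epsilon$. Since $x^\circ$ passes this test, any other output is a positive instance that precedes $x^\circ$ and has gap at most $2\epsilon\log n\le n^{-16}$. We bound the probability that such an instance exists.

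Fix a feature $i$ and a value $\phi\in\{0,1\}$. Put $Z_0=-T$ and $Z_1=w_i-T$, so that
$$w\cdot x-T=Z_{x_i}+\sum_{l\ne i}w_lx_l.$$
Condition on $Z_\phi$ and all $w_l$ with $l\ne i$. This determines the first negative instance $x'$ with $x'_i=\phi$. It also determines a lowest-scoring instance $x''$ among those that precede $x'$ and have $i$th feature $1-\phi$. (If either does not exist, we ignore this case.) The variable $Z_{1-\phi}$ remains Gaussian with variance at least $\sigma^2/2$. So $x''$ is positive with gap at most $n^{-16}$ with probability at most $n^{-16}/\sigma$.

If some predecessor of $x^\circ$ has gap at most $n^{-16}$, then so does its lowest-scoring predecessor. That instance differs from $x^\circ$ in some feature $i$, and the event above occurs for $\phi=x^\circ_i$. A union bound gives probability at most $2n^{-15}/\sigma=o(1)$. □

As in [9], this result counts queries. The final minimization needs no queries, but its running time depends on the cost function.

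## 5 Limits on Efficient Attacks

### 5.1 From Queries to Balanced Vectors

We now show that every attack must balance numbers. Intuitively, the low-order bits of the weights affect only instances of tiny gap, so an adversary who learns those bits must have found such instances.

**Lemma 5.1.** *Let $b\ge3\log n$. Suppose that an adversary, with any amount of computation, extracts $b$ bits from a smoothed classifier with probability $p$. With probability at least $p-o(1)$, it queries two distinct instances $x,x'$ such that the integer vector $y=B(x-x')$ satisfies*
$$|w\cdot y|\le4n^2B\,2^{-b}.\tag{4}$$

*Proof.* Let $h=n2^{-b}\le n^{-2}$, and round each weight down to a multiple of $h$ to obtain $\bar w$. Condition on $\bar w$, $T$ and the adversary's coins. This determines $x^+$ and $x^-$, which depend only on the signs of the weights.

Call $x$ *close* if $|\bar w\cdot x-T|\le nh$. Close instances have gap at most $2nh$, so any two distinct ones satisfy (4). The labels of all other instances are determined by the conditioning. Consequently, runs that query at most one distinct close instance have at most two possible transcripts, and at most two possible estimates of $u_2$.

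Condition also on $w_1$. Except with probability $o(1)$, we have $|w_1|,|\bar w_2|\le\log n$. Each of the two estimates is then correct only if $w_2$ lies in a fixed interval of length at most $2^{1-b}\log n$. Across the rounding interval of $w_2$, its log-density varies by $O(h\log n/\sigma^2)=o(1)$. Its conditional density is therefore at most $2/h$. The probability that either estimate is correct is at most $8(\log n)/n$. □

**Theorem 5.2.** *For the standard Gaussian classifier, extraction and average-case balancing reduce to each other in polynomial time:*

1. *An $(m,b)$-balancer yields an adversary that extracts $b$ bits with probability $1-o(1)$ whenever $n\ge\max(m,b)^{10}$.*
2. *An adversary that extracts $b\ge3\log n$ bits with probability at least $1/2$ yields an $(n,\ b-k-2\log n-2)$-balancer.*

*Proof.* Part 1 is Theorem 4.3. For part 2, use the balancer's input as $w$, draw $T$, and simulate the adversary. Search its queries for a pair satisfying (4). Lemma 5.1 supplies one with probability $1/2-o(1)$. Since $\|y\|\ge1$, and $\|w\|\ge1$ with probability $1-o(1)$, the vector $y$ meets the required bound. □

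Vafa and Vaikuntanathan [17] assume that, for every $\varepsilon\in(0,1/2)$, approximating worst-case lattice problems in dimension $d$ within $2^{d^{1/2-\varepsilon}}$ takes time $2^{\omega(d^{1/2-\varepsilon})}$. They conclude that, for every $\varepsilon>0$, no polynomial-time algorithm balances $n$ standard Gaussians to within $2^{-\log^{3+\varepsilon}n}$, even with a nonzero vector in $\{-1,0,1\}^n$. Under their assumption, Theorem 5.2 rules out extracting $\log^{3+\varepsilon}n$ bits from the standard Gaussian classifier with Boolean features.

### 5.2 Lattice Hardness

To cover every $k$ and every smoothed classifier, we reduce from the *short integer solution* problem in normal form. In $\mathrm{SIS}(d,n,q,R)$, we receive a uniform matrix $A\in\mathbb Z_q^{d\times n}$. We must find a nonzero integer vector $(y,e)$ with
$$Ay\equiv e\pmod q,\qquad\|(y,e)\|_\infty\le R.$$
The reduction packs each column of $A$ into the digits of one number, an idea used for subset sum in [11]. Related reductions to one dimension appear in [3, 17].

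**Theorem 5.3.** *Suppose that a polynomial-time adversary extracts $b\ge d\log q+k+3\log n+2$ bits from a smoothed classifier with probability $p$. Then a polynomial-time algorithm, given $\mu,\sigma,T_0$, solves $\mathrm{SIS}(d,n,q,nB+1)$ with probability at least $p-o(1)$. The algorithm uses only the adversary's queries, and not its output.*

*Proof.* Represent the entries of $A$ in $\{0,\dots,q-1\}$. Draw $r_i$ uniformly from $[0,1)$ and set
$$\alpha_i=\sum_{j=1}^dA_{ji}q^{-j}+r_iq^{-d}.$$
These numbers are independent and uniform on $[0,1)$. Draw $w_i$ from $\mathcal N(\mu_i,\sigma^2)$ conditioned on $nw_i\equiv\alpha_i\pmod1$, which is a one-dimensional discrete Gaussian. A Gaussian with standard deviation $n\sigma\ge\sqrt n$ is exponentially close to uniform modulo 1. Hence $w$ is within $o(1)$ in total variation of its prescribed distribution.

Draw $T$ and simulate the adversary. By Lemma 5.1, with probability at least $p-o(1)$ its queries yield a nonzero integer vector $y$ with $\|y\|_\infty\le B$ and $|nw\cdot y|\le q^{-d}$. Thus $\alpha\cdot y$ is within $q^{-d}$ of an integer.

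For each $j\le d$, it follows that $q^{j-1}\alpha\cdot y$ is within $1/q$ of an integer. By construction,
$$q^{j-1}\alpha_i\equiv(A_{ji}+r_{ji})/q\pmod1$$
for some $r_{ji}\in[0,1)$. Therefore $(Ay)_j$ is within $\|y\|_1+1\le nB+1$ of a multiple of $q$. Let $e$ consist of these residues. □

The reduction is unconditional. To obtain a numerical limit, we use the following assumption.

**Assumption 5.4.** *Let $\ell$ and $t$ be integer functions of $n$ with $\log n\le\ell\le n^{1/20}$, $t\le\lceil\log n\rceil$ and $t=\omega(\log n/\log\log n)$. Let $q$ be the least prime above $2^{3\ell}$. No polynomial-size classical circuits solve $\mathrm{SIS}(t\ell,n,q,2^\ell)$ with probability at least $1/4$ for all large $n$.*

By the usual estimates [12], lattice reduction needs block size $\Theta(t\log t)$ for these parameters. Its running time is then $2^{\Theta(t\log t)}=n^{\omega(1)}$. The assumption holds if this exponent is optimal up to a constant factor.

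**Theorem 5.5.** *Under Assumption 5.4, for every smoothed classifier, no polynomial-time adversary achieves either of the following with probability at least $1/2$ for all large $n$:*

1. *extracting $b=\omega\big((k+\log n)^2\log n/\log\log n\big)$ bits;*
2. *producing a program that agrees with the classifier on every instance.*

*Proof.* Let $\ell=k+\lceil\log n\rceil$, so that $nB+1\le2^\ell$. For part 1, take $t=\min(\lfloor b/(4\ell^2)\rfloor,\lceil\log n\rceil)$ and $d=t\ell$. Then
$$d\log q+k+3\log n+2\le t\ell(3\ell+1)+3\ell+2\le4t\ell^2\le b,$$
and Theorem 5.3 contradicts the assumption.

For part 2, extend the adversary by running the unlimited-time attack of Theorem 4.4 against its program. The extended adversary extracts $\Omega(n^{1/10})$ bits with probability at least $1/2-o(1)$. This exceeds $4t\ell^2$ for $t=\lceil\log n\rceil$. The extension makes no further queries to the true classifier, so the pair supplied by Lemma 5.1 is among the original adversary's queries. The reduction of Theorem 5.3 need only generate those queries, and so still runs in polynomial time. □

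Weaker assumptions give correspondingly weaker limits. For any $t$ at which this SIS problem is hard, the same calculation rules out extracting $4t\ell^2$ bits.

## 6 Conclusion and Future Work

For smoothed linear classifiers, discrete features reveal far more than their resolution suggests. For $\log n\le k\le n^{1/25}$, an efficient adversary obtains on the order of $k^2\log n/\log\log n$ bits of every weight, and under Assumption 5.4 it obtains no more. This limit is computational, since polynomially many well-chosen queries reveal many more bits.

Lowd and Meek hoped for classifiers whose resistance to reverse engineering could be proved. If the adversary's goal is an exact copy, then a slightly perturbed linear classifier already qualifies under a lattice assumption. This gives no protection against evasion, for which $O(\log n)$ bits per weight suffice in the Boolean case.

Our bounds do not meet for Boolean features. By Theorem 5.2, locating the right exponent between $\log^2n$ and $\log^3n$ for Gaussian classifiers is equivalent to locating it for average-case number balancing, a question raised in [17]. Our attack is also purely asymptotic. Its polynomial has very large degree, and we have run no experiments. Can the same precision be reached with nearly linearly many queries? How small can the perturbation be? Does the quadratic dependence on input precision persist for networks with hidden layers?
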